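\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\p}{\partial}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{{\mathbb R}}
\newcommand{\FF}{{\mathcal F}}
\newcommand{\GG}{{\mathcal G}}
\newcommand{\KK}{{\mathcal K}}
\newcommand{\PP}{{\mathcal P}}
\newcommand{\RR}{{\mathcal R}}

\theoremstyle{plain}
\newtheorem{maintheorem}{Theorem}
\renewcommand{\themaintheorem}{\Alph{maintheorem}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}
\title{Controllability of the Burgers equation without saturation:\\
the profiles $\sin x+b\sin 2x$ and finite sets of modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The viscous Burgers equation on $(0,\pi)$ with the Dirichlet boundary condition is known to be approximately controllable by a force in the plane spanned by $\sin x$ and $\sin2x$. We determine which lines of this plane are sufficient: the scalar control $a(t)(\sin x+b\sin 2x)$, with no bound on~$a$, gives approximate controllability at a prescribed time if and only if $\frac18<|b|\le\frac12$. We also prove that every space of sine polynomials of dimension at least two with no common zero in $(0,\pi)$ is sufficient. A finite set of sine modes is sufficient if and only if it contains at least two frequencies and their greatest common divisor is~$1$. In the positive cases, finite-dimensional functionals are controlled exactly at their regular points. In the negative cases, the states reachable at a fixed time lie in a half-space.
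\end{abstract}

\tableofcontents
\setcounter{section}{-1}

\section{Introduction}
Agrachev and Sarychev~\cite{AS05} discovered that the Navier--Stokes equations can be controlled by a force acting on a few Fourier modes. Shirikyan~\cite{S17} gave an account of their method for the problem
\begin{equation}\label{burgers}
\p_tu-\nu\p_x^2u+u\,\p_xu=h(t,x)+\eta(t,x),\qquad u(t,0)=u(t,\pi)=0,
\end{equation}
in which $\nu>0$ and $h\in L^1_{\rm loc}(\R_+,L^2)$ are given, and the control~$\eta$ takes values in a subspace $E\subset L^2(0,\pi)$. He showed that, for $E=\operatorname{span}\{\sin x,\sin2x\}$, the equation is \emph{approximately controllable at any time}~$T$: from every initial state, the set of states reachable at time~$T$ is dense in~$L^2$. It is even \emph{controllable}, which means that a finite-dimensional functional of the final state can also be prescribed exactly; see Definition~\ref{d-contr}.

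The proof enlarges the control space step by step. To begin, it needs a non-zero function $\xi\in E$ such that $\xi\xi'\in E$, and this is the role of the pair $\sin x$, $\sin 2x$. No line in their span contains such a function, and neither does the span of $\sin2x$ and $\sin3x$. We ask whether these spaces really fail to control the equation. For the lines, the answer involves two thresholds.

\begin{maintheorem}\label{tA}
Let $E$ be spanned by $\varphi_b=\sin x+b\sin2x$, and let $\nu$, $h$, and $T>0$ be arbitrary. If
$$
\tfrac18<|b|\le\tfrac12,
$$
then Eq.~\eqref{burgers} is controllable at time~$T$ by an $E$-valued control. For all other $b\in\R$, the states reachable at time~$T$ from any given initial state lie in a closed half-space of~$L^2$.
\end{maintheorem}

The profile~$\varphi_b$ is concave for $|b|\le\frac18$ and changes sign for $|b|>\frac12$. These properties give two different obstructions. The remaining line, spanned by $\sin2x$, is covered by our second result. By a \emph{sine polynomial} we mean a finite linear combination of the functions $\sin kx$, $k\ge1$.

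\begin{maintheorem}\label{tB}
Let $\nu$, $h$, and $T>0$ be arbitrary.
\begin{itemize}
\item[\rm(i)] If $E$ is a space of sine polynomials with no common zero in~$(0,\pi)$ and $2\le\dim E<\infty$, then Eq.~\eqref{burgers} is controllable at time~$T$ by an $E$-valued control.
\item[\rm(ii)] Let $E=\operatorname{span}\{\sin kx:k\in K\}$, where $K$ is a non-empty finite set of positive integers. If $|K|\ge2$ and $\gcd K=1$, then Eq.~\eqref{burgers} is controllable at time~$T$. Otherwise, the states reachable at time~$T$ from any given initial state lie in a closed half-space of~$L^2$.
\end{itemize}
\end{maintheorem}

Let us describe the closest earlier results. The Agrachev--Sarychev method was applied to the Burgers equation on the real line in~\cite{S14} and was put into a general framework in~\cite{GHM}. Duca, Pozzoli, and Urbani~\cite{DPU} used it to control positive solutions of bilinear heat equations on a torus. All these works rely on saturation. Beauchard and Pozzoli~\cite{BP26} recently related several results of this type to a finite-dimensional criterion, which assumes that quadratic Lie brackets can be followed in both directions. For~\eqref{burgers} with $h=0$ and a scalar control $\eta=a(t)$, Marbach~\cite{M15} and Nguyen and Tran~\cite{NT} proved quadratic obstructions to local null controllability by small controls. Here the controls may be arbitrarily large, in both the positive and the negative statements.

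We do not enlarge the control space. The Hopf--Cole substitution~\cite{Hopf,Cole}, which has been used in control problems before (e.g., in~\cite{M13}), turns the state into a positive density defined up to a factor. We concentrate this density at one point, and then move and split point masses until their sum approximates the target. A mass is split by placing it at a point where the Hopf--Lax minimisation problem has two solutions. The underlying Laplace asymptotics go back to Hopf~\cite{Hopf}. Transport along the gradients of control potentials was used for Schr\"odinger equations in~\cite{BP24}, and the control of finite sets of points is studied in~\cite{AS20}. Our first obstruction is a variant of the propagation of log-concavity (cf.~\cite{BL}). The second compares the logarithm of the density with an average of its dilations.

We do not classify all scalar profiles. Also, the negative results concern an arbitrary but fixed time, and we make no claim about the union of the reachable sets over all~$T$.

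\smallskip
Section~\ref{s1} collects the properties of the Hopf--Cole substitution that we need. Approximate controllability is established in Section~\ref{s2}, and functionals are treated in Section~\ref{s3}. In Section~\ref{s4}, we derive the obstructions and complete the proofs of Theorems~\ref{tA} and~\ref{tB}. Two auxiliary lemmas are proved in the appendix.

\subsection*{Notation}
The change of unknown $u(t,x)=\nu v(\nu t,x)$ rescales~$T$ and~$h$ and preserves~$E$, so we assume from now on that $\nu=1$. We set $I=[0,\pi]$ and $J_T=[0,T]$.

\smallskip\noindent
$\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_\infty$ are the norms in $L^2=L^2(I)$, $H^1=H^1(I)$, and $C(I)$.

\smallskip\noindent
$C_+\subset C(I)$ is the set of strictly positive functions. For $\psi,\tilde\psi\in C_+$, we denote by $\varrho(\psi,\tilde\psi)$ the oscillation of $\log(\psi/\tilde\psi)$ on~$I$.

\smallskip\noindent
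$\PP(Z)$ is the set of probability measures on a closed set $Z\subset I$, and $\PP=\PP(I)$. The Kantorovich distance~$d$ metrises weak convergence and makes~$\PP$ compact. For a non-zero finite positive measure~$\mu$, we write $[\mu]=\mu/\mu(I)$. A function~$\psi$ is identified with the measure $\psi\,dx$.

\smallskip\noindent
$P_t$ is the Neumann heat semigroup on~$I$. For $t>0$, it maps~$\PP$ continuously into~$C_+$.

\smallskip\noindent
$E$ is a finite-dimensional space of sine polynomials, and $\FF=\{F:F'\in E\}$.

\smallskip\noindent
$\exp(tv)$ is the flow on~$I$ of a smooth vector field~$v$ vanishing at~$0$ and~$\pi$.

\section{Cauchy problem and the Hopf--Cole substitution}\label{s1}
Let $u_0\in L^2$ and $f\in L^1(J_T,L^2)$. The Burgers equation with right-hand side~$f$ and initial state~$u_0$ has a unique solution in $C(J_T,L^2)\cap L^2(J_T,H_0^1)$, which is a Lipschitz function of $(u_0,f)$ on bounded sets; see~\cite[Section~1.1]{S17}. We denote its value at time~$t$ by $\RR_t(u_0,f)$.

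For $V\in L^1(J_T,H^1)$, let $U_V(t,s)$ be the propagator of the linear problem
\begin{equation}\label{heat}
\p_t\psi=\p_x^2\psi+V(t,x)\psi,\qquad \p_x\psi(t,0)=\p_x\psi(t,\pi)=0.
\end{equation}
We also set
$$
\Theta(u)(x)=\exp\Bigl(-\frac12\int_0^xu(z)\,dz\Bigr),\qquad H(t,x)=-\frac12\int_0^xh(t,z)\,dz.
$$

\begin{proposition}\label{p-hc}
Let $V,\widetilde V\in L^1(J_T,H^1)$ and $0\le s<t\le T$.
\begin{itemize}
\item[\rm(a)] The operator $U_V(t,s)$ preserves~$C_+$ and is bounded from~$L^2$ to~$H^1$.
\item[\rm(b)] For $u_0\in L^2$, we have $\RR_t(u_0,-2\p_xV)=-2\p_x\log\bigl(U_V(t,0)\Theta(u_0)\bigr)$.
\item[\rm(c)] For $\psi,\tilde\psi\in C_+$,
\begin{equation}\label{compare}
\varrho\bigl(U_V(t,s)\psi,U_{\widetilde V}(t,s)\tilde\psi\bigr)\le\varrho(\psi,\tilde\psi)+2\int_s^t\|V-\widetilde V\|_\infty\,dr.
\end{equation}
\item[\rm(d)] Fix $\zeta\in C_0^\infty(0,1)$ with $\zeta\ge0$ and $\int\zeta=1$, and let $V^\rho=\rho^{-1}\zeta(t/\rho)F(x)$. Then $U_{V^\rho}(\rho,0)\psi\to e^F\psi$ in~$C(I)$ as $\rho\to0$, uniformly for $(F,\psi)$ in compact subsets of $\FF\times C(I)$. The norm of $U_{V^\rho}(\rho,0)$ in~$C(I)$ is at most $e^{\|F\|_\infty}$.
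\end{itemize}
\end{proposition}

\begin{proof}
These facts are standard. Since $H^1$ is an algebra embedded in~$C(I)$, we have the energy inequalities
$$
\tfrac{d}{dt}\|\psi\|^2+2\|\p_x\psi\|^2\le C\|V\|_1\|\psi\|^2,\qquad
\tfrac{d}{dt}\|\psi\|_1^2+2\|\p_x^2\psi\|^2\le C\|V\|_1\|\psi\|_1^2.
$$
They give $(t-s)\|\psi(t)\|_1^2\le C_{V,T}\|\psi(s)\|^2$ and show that solutions with data in~$H^1$ belong to $C(J_T,H^1)\cap L^2(J_T,H^2)$. Let $B^x$ be the reflected Brownian motion on~$I$ with generator~$\p_x^2$, issued from~$x$. The Feynman--Kac formula
$$
\bigl(U_V(t,s)\psi\bigr)(x)={\mathbb E}\Bigl[\psi(B^x_{t-s})\exp\int_s^tV(r,B^x_{t-r})\,dr\Bigr]
$$
implies positivity and~(c). It also implies~(d), because $\sup_{r\le\rho}|B_r^x-x|\to0$ in probability, uniformly in~$x$. Finally, for a positive solution~$\psi$ with data in~$H^1$, the function $-2\p_x\psi/\psi$ belongs to $C(J_T,L^2)\cap L^2(J_T,H_0^1)$ and solves the Burgers equation with right-hand side $-2\p_xV$. Uniqueness gives~(b).
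\end{proof}

Thus, Eq.~\eqref{burgers} corresponds to the potential $H+V$, where~$V$ takes values in~$\FF$ and $\eta=-2\p_xV$. It is important that~\eqref{compare} involves only the difference of the two potentials. The effect of~$H$ is therefore bounded independently of the control.

\section{Approximate controllability}\label{s2}
\subsection{Statement and outline of the proof}
In Sections~\ref{s2} and~\ref{s3}, we assume one of the following two conditions.
\begin{itemize}
\item[\bf(H1)] $E$ is spanned by a function~$\varphi$ that is positive on $(0,\pi)$. The minimum of~$\varphi'$ over~$I$ is attained at a single point, which lies in $(0,\pi)$.
\item[\bf(H2)] $\dim E\ge2$, and the elements of~$E$ have no common zero in $(0,\pi)$.
\end{itemize}
The control that we construct depends continuously on the target and does not depend on the initial state.

\begin{theorem}\label{t-approx}
Assume {\rm(H1)} or {\rm(H2)}. For any $T>0$, $\e>0$, and any compact set $\KK\subset L^2$, there is a continuous mapping $\varPsi:\KK\to L^2(J_T,E)$ with values in $C_0^\infty((0,T),E)$ such that
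\begin{equation}\label{uniform}
\|\RR_T(u_0,h+\varPsi(\hat u))-\hat u\|<\e\quad\text{for all }u_0\in L^2,\ \hat u\in\KK.
\end{equation}
\end{theorem}

In view of Proposition~\ref{p-hc}(d), we first work with operators of the form
\begin{equation}\label{word}
W=e^{F_m}P_{t_m}\cdots e^{F_1}P_{t_1},\qquad F_i\in\FF,\quad t_i>0.
\end{equation}
We call~$W$ a \emph{word} of \emph{duration} $t_1+\dots+t_m$. A family of words is \emph{continuous} if~$m$ and the~$t_i$ are fixed and the~$F_i$ depend continuously on the parameter. Note that $[W\mu]\in\PP$ is a continuous function of $(F_1,\dots,F_m,\mu)$. For a finite set $X\subset(0,\pi)$ and weights $w\in(0,\infty)^X$, let $\Delta_w=\sum_{x\in X}w_x\delta_x$.

\begin{definition}
A non-empty finite set $X\subset(0,\pi)$ is \emph{attainable} if, for any $\e>0$ and any compact set $\Omega\subset(0,\infty)^X$, there is a continuous family of words $\{W_w,\,w\in\Omega\}$ of duration less than~$\e$ such that
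$$
d\bigl([W_w\mu],[\Delta_w]\bigr)<\e\quad\text{for all }\mu\in\PP,\ w\in\Omega.
$$
\end{definition}

The proof of Theorem~\ref{t-approx} consists of five steps.

\medskip
\underline{\sl Step 1: Passage to minimisers}. For $F\in\FF$, define
$$
S_F(x,y)=F(x)+\tfrac12(x-y)^2,\qquad L_\lambda=e^{-\lambda F}P_{1/(2\lambda)}.
$$
Let $M_F(y)$ be the set of minimisers of $S_F(\cdot,y)$ on~$I$, and let $M_F(Z)=\bigcup_{y\in Z}M_F(y)$. For large~$\lambda$, the word~$L_\lambda$ sends a mass at~$y$ close to~$M_F(y)$; see Lemma~\ref{l-laplace}. Since $F'(0)=F'(\pi)=0$, the minimisers corresponding to $y\in(0,\pi)$ are interior points and satisfy
\begin{equation}\label{critical}
x+F'(x)=y.
\end{equation}
In particular, the sets $M_F(y)$, $y\in(0,\pi)$, are pairwise disjoint. We say that $y_*\in(0,\pi)$ is a \emph{splitting point} for~$F$ if $M_F(y_*)$ consists of two points $x_-<x_+$ such that $1+F''(x_\pm)>0$ and $\widetilde F(x_-)\ne\widetilde F(x_+)$ for some $\widetilde F\in\FF$.

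\begin{proposition}\label{p-step}
Let $F\in\FF$ and let $Y$ be attainable. Suppose that $M_F(y)$ is a singleton for all $y\in Y$, except possibly for one splitting point. Then $M_F(Y)$ is attainable.
\end{proposition}

\underline{\sl Step 2: Transport}. Let~$\GG$ be the semigroup of increasing homeomorphisms of~$I$ that take attainable sets to attainable sets.

\begin{proposition}\label{p-transport}
For $\varphi\in E$ and $c\in\R$, the semigroup~$\GG$ contains $\exp(t\varphi)$ for all $t\in\R$ and $\exp\bigl(t\varphi(\varphi'-c)\bigr)$ for all $t\ge0$. Every one-point subset of $(0,\pi)$ is attainable.
\end{proposition}

\underline{\sl Step 3: Splitting}. The next result allows us to increase the number of points.

\begin{proposition}\label{p-split}
Some $F\in\FF$ has a splitting point~$y_*$. Under~{\rm(H1)}, they can be chosen so that, for every $x\in(x_+,\pi)$, we have $M_F(y)=\{x\}$ for some $y\in(y_*,\pi)$.
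\end{proposition}

\underline{\sl Step 4: Induction on the number of points}. The first three steps lead to the following conclusion.

\begin{proposition}\label{p-all}
Every non-empty finite subset of $(0,\pi)$ is attainable.
\end{proposition}

\underline{\sl Step 5: Return to the Burgers equation}. We approximate $\Theta(\hat u)$ weakly by a sum of point masses and replace the resulting word by a smooth control. Parabolic smoothing then turns weak approximation of the density into approximation of~$\hat u$ in~$L^2$.

\subsection{Passage to minimisers}
We prove Proposition~\ref{p-step}. Set $X=M_F(Y)$, and fix $\e>0$ and a compact set $\Omega\subset(0,\infty)^X$. By Lemma~\ref{l-laplace}, for each $y\in Y$ the measures $[L_\lambda\delta_y]$ converge as $\lambda\to\infty$ to a measure~$\mu_y$ whose support is~$M_F(y)$.

If $Y$ contains a splitting point~$y_*$, there is a unique number $r(w)$, continuous in $w\in\Omega$, such that $e^{r(w)\widetilde F}\mu_{y_*}$ is proportional to $w_{x_-}\delta_{x_-}+w_{x_+}\delta_{x_+}$. Otherwise, we set $r(w)=0$ and $\widetilde F=0$. As the sets $M_F(y)$ are disjoint, there are positive continuous functions $v_y(w)$ such that
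$$
e^{r(w)\widetilde F}\sum_{y\in Y}v_y(w)\mu_y=\Delta_w.
$$
The total masses of the measures $L_\lambda\delta_y$ may be of very different orders. We compensate for this in advance by using the weights $w'_y=v_y(w)/(L_\lambda\delta_y)(I)$ on~$Y$. By linearity,
$$
e^{r(w)\widetilde F}L_\lambda\Delta_{w'}=e^{r(w)\widetilde F}\sum_{y\in Y}v_y(w)[L_\lambda\delta_y]\to\Delta_w\quad\text{as }\lambda\to\infty,
$$
weakly and uniformly in $w\in\Omega$. Fix $\lambda>1/\e$ so large that the distance between the corresponding normalised measures is less than~$\e/2$.

For this~$\lambda$, the weights~$w'$ range over a compact subset of $(0,\infty)^Y$, and the mapping $(w,\mu)\mapsto[e^{r(w)\widetilde F}L_\lambda\mu]$ is uniformly continuous on $\Omega\times\PP$. Let $W_{w'}$ be words given by the attainability of~$Y$ with a sufficiently small accuracy parameter $\e'<\e/2$. Then $e^{r(w)\widetilde F}L_\lambda W_{w'}$ is a family of words with the required properties.\qed

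\subsection{Transport}
We prove Proposition~\ref{p-transport}.

\smallskip
{\sl Step 1: Flows}. Let $\varphi=\Phi'\in E$ and $g_k(x)=x+k\varphi(x)$. If $|k|\,\|\varphi'\|_\infty<1$, then~$g_k$ is an increasing diffeomorphism of~$I$, the function $S_{k\Phi}(\cdot,y)$ is strictly convex, and
\begin{equation}\label{small}
M_{k\Phi}(y)=\{g_k^{-1}(y)\}\quad\text{for }y\in I.
\end{equation}
By Proposition~\ref{p-step}, we have $g_k^{-1}\in\GG$.

It follows from the definition that if attainable $n$-point sets converge to an $n$-point subset of $(0,\pi)$, then the limit is attainable. Hence, $\GG$ contains every increasing homeomorphism that is a pointwise limit of its elements. Suppose that $\gamma_\tau\in\GG$ and $\gamma_\tau(x)=x+\tau v(x)+o(\tau)$ uniformly on~$I$ as $\tau\to0^+$, with a smooth~$v$. Then the $N$-th iterate of $\gamma_{t/N}$ converges to $\exp(tv)$, by the convergence of the Euler scheme. Thus, $\exp(tv)\in\GG$ for $t\ge0$. It remains to apply this observation to the expansions
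\begin{align*}
g_k^{-1}(x)&=x-k\varphi(x)+k^2\varphi(x)\varphi'(x)+O(k^3),\\
g_k^{-1}\circ g_{-k+ck^2}^{-1}(x)&=x+k^2\varphi(x)\bigl(\varphi'(x)-c\bigr)+O(k^3),
\end{align*}
taking $k=\pm\tau$ in the first and $k=\sqrt\tau$ in the second.

\smallskip
{\sl Step 2: Concentration at an endpoint}. Call a closed set $Z\subset I$ \emph{absorbing} if, for any $\e>0$, there is a word~$W$ of duration less than~$\e$ such that $d([W\mu],\PP(Z))<\e$ for all $\mu\in\PP$. If~$Z$ is absorbing, then so is $M_F(Z)$ for any $F\in\FF$. Indeed, we first fix a large~$\lambda$ by Lemma~\ref{l-laplace}(a) and then use the uniform continuity of $\mu\mapsto[L_\lambda\mu]$.

The set of $z\in I$ for which $[0,z]$ is absorbing is closed and contains~$\pi$. Let~$z_0$ be its least element. A suitable real multiple of a non-constant element of~$\FF$ satisfies $F(\pi)-\min F>\pi^2/2$. For this~$F$, the closed set $M_F(I)$ does not contain~$\pi$, so $z_0<\pi$. If $z_0>0$, choose $\varphi\in E$ with $\varphi(z_0)>0$. By~\eqref{small}, the shorter interval $[0,g_k^{-1}(z_0)]$ is absorbing for small $k>0$, which is a contradiction. Therefore, $\{0\}$ is absorbing.

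\smallskip
{\sl Step 3: Interior points}. Take $F\in\FF$ with $\min F<F(0)$. For large $k>0$, the set $M_{kF}(0)$ does not contain~$0$. It does not contain~$\pi$ either, because $\p_xS_{kF}(\pi,0)=\pi>0$. The function $k\mapsto\min_x\bigl(kF(x)+x^2/2\bigr)$ is concave, so we can choose a large~$k$ at which it is differentiable. Its derivative is then equal to~$F(x)$ for every minimiser~$x$. Hence, $F(x)$, and with it~$x^2$, is the same for all minimisers. Thus, $M_{kF}(0)$ is a single interior point. This set is absorbing, and hence attainable.

Since the elements of~$E$ have no common zero in $(0,\pi)$, the group generated by the flows $\exp(t\varphi)$ has open orbits there. It is therefore transitive on $(0,\pi)$, and all one-point sets are attainable.\qed

\subsection{Splitting}
We prove Proposition~\ref{p-split} by Maxwell's equal-area construction.

\smallskip
{\sl Step 1}. There is $\varphi=\Phi'\in E\setminus\{0\}$ such that $\varphi'$ attains its minimum over~$I$ at an interior point~$x_1$. Under~(H1), this is assumed. Under~(H2), take $\varphi\ne0$ with $\varphi'(0)=\varphi'(\pi)$ and change its sign if necessary. Note that $\varphi'$ is non-constant and has zero mean, so that $\varphi'(x_1)<0$.

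By analyticity, there is a closed interval $J=[z_-,z_+]\subset(0,\pi)$ centred at~$x_1$ such that~$\varphi'$ strictly decreases on $[z_-,x_1]$ and strictly increases on $[x_1,z_+]$. As $x_1$ is not a common zero of~$E$, we may also assume that some $\widetilde F\in\FF$ is strictly monotone on~$J$.

Let $k_1=-1/\varphi'(x_1)$ and, as before, $g_k(x)=x+k\varphi(x)$. The derivative of~$g_{k_1}$ is non-negative and has finitely many zeros, so $g_{k_1}$ is strictly increasing. Hence, $y_1=g_{k_1}(x_1)$ belongs to $(0,\pi)$, and $M_{k_1\Phi}(y_1)=\{x_1\}$. By compactness,
\begin{equation}\label{local}
M_{k\Phi}(y)\subset(z_-,z_+)\quad\text{for $(k,y)$ close to $(k_1,y_1)$}.
\end{equation}

{\sl Step 2}. For $k>k_1$ close to~$k_1$, there are points $p<x_1<q$ in the interior of~$J$ such that $g_k'<0$ on $(p,q)$ and $g_k'>0$ on $J\setminus[p,q]$. Both points tend to~$x_1$ as $k\to k_1$. We can thus fix~$k$ so that
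$$
0<g_k(z_-)<g_k(q)<g_k(p)<g_k(z_+)<\pi
$$
and~\eqref{local} holds for $y\in[g_k(q),g_k(p)]$. Set $F=k\Phi$. For these~$y$, the equation $g_k(x)=y$ has unique solutions $x_-(y)\in[z_-,p]$ and $x_+(y)\in[q,z_+]$, which are continuous in~$y$. The difference
$$
S_F(x_+(y),y)-S_F(x_-(y),y)=\int_{x_-(y)}^{x_+(y)}\bigl(g_k(x)-y\bigr)\,dx
$$
is positive at $y=g_k(q)$ and negative at $y=g_k(p)$. It therefore vanishes at some intermediate point~$y_*$. The points $x_\pm=x_\pm(y_*)$ are the only local minimisers of $S_F(\cdot,y_*)$ in $(z_-,z_+)$, so~\eqref{local} gives $M_F(y_*)=\{x_-,x_+\}$. Moreover, $1+F''(x_\pm)=g_k'(x_\pm)>0$ and $\widetilde F(x_-)\ne\widetilde F(x_+)$. Thus, $y_*$ is a splitting point.

\smallskip
{\sl Step 3}. Under~(H1), we can also require that $g_k'>0$ on $I\setminus J$. Let $x\in(x_+,\pi)$ and $y=g_k(x)\in(y_*,\pi)$. On $[x_+,\pi]$, the function $S_F(\cdot,y)$ is strictly convex, and~$x$ is its critical point. For $z<x_+$, we have
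$$
S_F(z,y)-S_F(x_+,y)=S_F(z,y_*)-S_F(x_+,y_*)+(y-y_*)(x_+-z)>0.
$$
Hence, $M_F(y)=\{x\}$.\qed

\subsection{Induction on the number of points}
We prove Proposition~\ref{p-all}. One-point sets are attainable by Proposition~\ref{p-transport}. Assume that all $n$-point sets are attainable, and let $F$, $y_*$, and~$x_\pm$ be as in Proposition~\ref{p-split}.

\smallskip
{\sl Case} (H1). We first show that, for any $0<x<x'<\pi$, there is $\gamma\in\GG$ such that
\begin{equation}\label{pair}
\gamma(x_-)=x,\qquad\gamma(x_+)=x'.
\end{equation}
Let $x_1$ be the minimum point of~$\varphi'$. The coordinate $\theta=\int_{x_1}^xdz/\varphi(z)$ maps $(0,\pi)$ onto~$\R$ and turns the maps $\exp(t\varphi)$ into translations. It is thus enough to give an arbitrary positive value to the $\theta$-distance between the two points.

The field $v=\varphi\,(\varphi'-\varphi'(x_1))$ vanishes at~$x_1$ and is positive elsewhere in $(0,\pi)$. Its forward flow belongs to~$\GG$. If we translate the left point to~$x_1$ and apply $\exp(tv)$, then the right point tends to~$\pi$, and the distance increases continuously to infinity. If we translate the right point to~$x_1$ instead, then the left point tends to~$x_1$, and the distance decreases continuously to zero. This proves~\eqref{pair}.

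Now let $X$ have $n+1$ points, and apply~\eqref{pair} to the two smallest of them. The set $\gamma^{-1}(X)$ consists of~$x_-$, $x_+$, and $n-1$ points of $(x_+,\pi)$. By Proposition~\ref{p-split}, it is equal to $M_F(Y)$ for an $n$-point set~$Y$ satisfying the hypotheses of Proposition~\ref{p-step}. Hence, $\gamma^{-1}(X)$ is attainable, and so is~$X$.

\smallskip
{\sl Case} (H2). The concave function $y\mapsto\min_x\bigl(F(x)+x^2/2-xy\bigr)$ is differentiable outside a countable set, and $M_F(y)$ is a singleton at each point of differentiability. Let~$Y$ consist of~$y_*$ and $n-1$ such points of $(0,\pi)$. By Proposition~\ref{p-step} and~\eqref{critical}, $M_F(Y)$ is an attainable set with $n+1$ points. Lemma~\ref{l-transitive} shows that an element of~$\GG$ takes it to any given $(n+1)$-point set.\qed

\subsection{Return to the Burgers equation}
We now prove Theorem~\ref{t-approx}.

\smallskip
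{\sl Step 1}. Choose $T_1\in(0,T)$ so close to~$T$ that, for every $\hat u\in\KK$, the solution of~\eqref{burgers} with $\eta=0$ and $u(T_1)=\hat u$ satisfies $\|u(T)-\hat u\|<\e/2$. This is possible because $\RR_t(\hat u,0)\to\hat u$ uniformly on~$\KK$ as $t\to0$, the norm of~$h$ in $L^1([T_1,T],L^2)$ tends to zero, and~$\RR$ is Lipschitz on bounded sets.

By Proposition~\ref{p-hc}(a), the mapping $\psi\mapsto-2\p_x\log\bigl(U_H(T,T_1)\psi\bigr)$ is continuous from~$C_+$ to~$L^2$. It is unchanged when~$\psi$ is multiplied by a positive number. Since $\Theta(\KK)$ is compact in~$C_+$, there is $\delta>0$ such that, for $\hat u\in\KK$ and $\psi\in C_+$,
\begin{equation}\label{final}
\varrho(\psi,\Theta(\hat u))<4\delta\quad\Longrightarrow\quad
\bigl\|-2\p_x\log\bigl(U_H(T,T_1)\psi\bigr)-\hat u\bigr\|<\e.
\end{equation}

{\sl Step 2}. Choose $\tau\in(0,T_1/4)$ such that
\begin{equation}\label{tau}
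2\int_{T_1-4\tau}^{T_1}\|H\|_\infty\,dt<\delta,\qquad
\varrho\bigl(P_\tau\Theta(\hat u),\Theta(\hat u)\bigr)<\delta\quad\text{for }\hat u\in\KK.
\end{equation}
Let $X=\{j\pi/N:0<j<N\}$, and let $w(\hat u)$ be the restriction of $\Theta(\hat u)$ to~$X$. Then $[\Delta_{w(\hat u)}]\to[\Theta(\hat u)]$ as $N\to\infty$, uniformly on~$\KK$. The mapping $P_\tau:\PP\to C_+$ is uniformly continuous with respect to~$\varrho$. Taking a large~$N$ and applying Proposition~\ref{p-all}, we obtain a continuous family of words $W_{\hat u}$ of duration less than~$\tau$ such that
$$
\varrho\bigl(P_\tau W_{\hat u}\mu,\Theta(\hat u)\bigr)<2\delta\quad\text{for all }\mu\in\PP,\ \hat u\in\KK.
$$

{\sl Step 3}. Write $W_{\hat u}$ in the form~\eqref{word}. In the product $P_\tau W_{\hat u}P_\tau$, replace each factor~$e^{F_i}$ by a pulse of length $\rho<\tau/m$ as in Proposition~\ref{p-hc}(d). The result is the propagator $U_{V_{\hat u}}(T_1,T_0)$ of a potential $V_{\hat u}\in C_0^\infty((T_0,T_1),\FF)$, where $T_0>T_1-4\tau$ does not depend on~$\hat u$. The potential is continuous in~$\hat u$.

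Since $P_\tau\PP$ is compact in~$C_+$, Proposition~\ref{p-hc}(d) shows that $U_{V_{\hat u}}(T_1,T_0)\psi$ converges to $P_\tau W_{\hat u}P_\tau\psi$ in~$C(I)$ as $\rho\to0$, uniformly in $\hat u\in\KK$ and in $\psi\in C_+$ of mass one. The limits lie in a compact subset of~$C_+$. Thus, for small~$\rho$,
$$
\varrho\bigl(U_{V_{\hat u}}(T_1,T_0)\psi,\Theta(\hat u)\bigr)<3\delta\quad\text{for all }\psi\in C_+,\ \hat u\in\KK.
$$
By~\eqref{compare} and~\eqref{tau}, the same inequality holds with~$4\delta$ if $V_{\hat u}$ is replaced by $H+V_{\hat u}$. We apply it to $\psi=U_H(T_0,0)\Theta(u_0)$. In view of~\eqref{final} and Proposition~\ref{p-hc}(b), the control $\varPsi(\hat u)=-2\p_xV_{\hat u}$, extended by zero, satisfies~\eqref{uniform}.\qed

\section{Exact control of finite-dimensional functionals}\label{s3}
The following notions are taken from~\cite[Section~3.1]{S17}.

\begin{definition}\label{d-contr}
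A point $\hat u\in L^2$ is \emph{regular} for a continuous mapping $\Lambda:L^2\to\R^N$ if there are a closed ball $B\subset\R^N$ of positive radius centred at $\hat y=\Lambda(\hat u)$ and a continuous mapping $\iota:B\to L^2$ such that $\iota(\hat y)=\hat u$ and $\Lambda\circ\iota={\rm id}$. Equation~\eqref{burgers} is \emph{controllable at time~$T$ by an $E$-valued control} if, for any such $\Lambda$ and~$\hat u$, any $u_0\in L^2$, and any $\e>0$, there is $\eta\in C^\infty(J_T,E)$ for which
$$
\|\RR_T(u_0,h+\eta)-\hat u\|<\e,\qquad\Lambda\bigl(\RR_T(u_0,h+\eta)\bigr)=\Lambda(\hat u).
$$
\end{definition}

\begin{theorem}\label{t-exact}
Under {\rm(H1)} or {\rm(H2)}, Eq.~\eqref{burgers} is controllable at any time $T>0$ by an $E$-valued control.
\end{theorem}

\begin{proof}
We use the fixed point argument of~\cite[Section~3.2]{S17}. Reduce the radius~$r$ of~$B$ so that $\|\iota(y)-\hat u\|<\e/2$ on~$B$, and set $\KK=\iota(B)$. By compactness, there is $\delta\in(0,\e/2)$ such that $|\Lambda(v)-\Lambda(v')|\le r$ whenever $v\in\KK$, $v'\in L^2$, and $\|v-v'\|<\delta$. Let~$\varPsi$ be given by Theorem~\ref{t-approx} with accuracy~$\delta$. The continuous mapping
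$$
y\mapsto\hat y+y-\Lambda\bigl(\RR_T(u_0,h+\varPsi(\iota(y)))\bigr)
$$
takes~$B$ into itself. By Brouwer's theorem, it has a fixed point~$\bar y$, and $\eta=\varPsi(\iota(\bar y))$ has both required properties.
\end{proof}

\section{Obstructions to controllability}\label{s4}
\subsection{Reduction to an inequality for the density}
By a \emph{reference solution} we mean a function $\psi(t)=U_V(t,0)1$ with $V\in C^\infty(J_T,\FF)$. It extends to a smooth, even, $2\pi$-periodic function of~$x$. By Whitney's theorem on even functions~\cite{W}, it is a smooth function of $(t,\cos x)\in J_T\times[-1,1]$.

\begin{lemma}\label{l-half}
Suppose that there are a non-zero signed measure~$m$ on~$I$ with $m(I)=0$ and a number~$C$ such that
\begin{equation}\label{ineq}
\int_I\log\psi(T,x)\,m(dx)\le C
\end{equation}
for all reference solutions. Then there is $e\in L^2\setminus\{0\}$ such that, for any~$u_0$ and~$h$,
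$$
\sup_{\eta\in L^1(J_T,E)}\bigl(\RR_T(u_0,h+\eta),e\bigr)_{L^2}<\infty.
$$
\end{lemma}

\begin{proof}
By~\eqref{compare} and the density of smooth functions in $L^1(J_T,\FF)$, inequality~\eqref{ineq} holds for $\psi(T)=U_{H+V}(T,0)\Theta(u_0)$ and all $V\in L^1(J_T,\FF)$, with a new constant independent of~$V$. If $u=-2\p_x\log\psi(T)$, then the left-hand side is equal to $(u,e)_{L^2}$ with $e(x)=-\frac12m((x,\pi])$. This function is non-zero because $m\ne0$ and $m(I)=0$.
\end{proof}

Adding a function of~$t$ to~$V$ does not change the left-hand side of~\eqref{ineq}. When~$E$ is spanned by~$\varphi$, we may therefore assume that $V=a(t)\Phi(x)$, where~$\Phi$ is a fixed primitive of~$\varphi$.

\subsection{Concave profiles}
\begin{proposition}\label{p-concave}
Let $E$ be spanned by a non-zero sine polynomial~$\varphi$ that is concave on~$I$. Then the hypothesis of Lemma~\ref{l-half} holds for any $T>0$.
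\end{proposition}

\begin{proof}
We show that, up to an error bounded independently of~$a$, the function $\log\psi$ is concave in the variable $y=\Phi(x)$. Concavity of~$\varphi$ implies that $\varphi>0$ on $(0,\pi)$ and $\varphi'(0)>0>\varphi'(\pi)$. Thus, $\varphi/\sin x$ is positive on~$I$, and $\cos x\mapsto y$ is a diffeomorphism of closed intervals.

\smallskip
{\sl Step 1: Correction of the drift}. Let~$\ell$ be the affine function such that $\ell(\Phi(x))=\varphi'(x)$ at $x=0$ and $x=\pi$. The cosine polynomial $\ell(\Phi)-\varphi'$ is divisible by $\sin^2x$, so that
$$
\beta=\bigl(\ell(\Phi)-\varphi'\bigr)/\varphi
$$
is smooth, odd, and $2\pi$-periodic. Let~$\chi>0$ be the even periodic solution of
$$
\p_t\chi=\p_x^2\chi+\beta\,\p_x\chi+a\Phi\chi,\qquad\chi(0)=1.
$$
If $w=\exp\bigl(\frac12\int_0^x\beta\bigr)$, then $w\chi$ solves~\eqref{heat} with the potential $a\Phi-w''/w$. By~\eqref{compare},
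\begin{equation}\label{chi}
\varrho(\psi(T),\chi(T))\le2\varrho(w,1)+2T\|w''/w\|_\infty.
\end{equation}

{\sl Step 2: Maximum principle}. Regard $f=\log\chi$ and $G=\varphi^2$ as smooth functions of~$y$. Then $G_y=2\varphi'$, $G_{yy}=2\varphi''/\varphi\le0$, and
$$
f_t=G\,(f_{yy}+f_y^2)+\ell(y)f_y+a(t)y.
$$
Differentiating twice removes the control. For $q=f_{yy}$, we get
$$
q_t=Gq_{yy}+(2G_y+2Gf_y+\ell)\,q_y+cq+G_{yy}f_y^2,\qquad q(0)=0,
$$
where $c=2Gq+4G_yf_y+G_{yy}+2\ell_y$ is continuous. At the two endpoints, $G=0$, and the coefficient of~$q_y$ is equal to $5\varphi'(0)>0$ and $5\varphi'(\pi)<0$, respectively. Hence, $q_t\le cq$ at any point where $q(t,\cdot)$ attains its maximum, including an endpoint. For $\lambda>\max c$, the function $e^{-\lambda t}q$ cannot have a positive maximum, and so $q\le0$.

Choose $\theta\in(0,1)$ such that $\Phi(\pi/2)=\theta\Phi(0)+(1-\theta)\Phi(\pi)$, and set $m=\theta\delta_0+(1-\theta)\delta_\pi-\delta_{\pi/2}$. Concavity gives $\int\log\chi(T)\,dm\le0$, and~\eqref{ineq} follows from~\eqref{chi}.
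\end{proof}

\subsection{Sign-changing profiles}
For $b>\frac12$, the primitive of~$\varphi_b$ has an interior maximum. Each value that it takes to the right of the maximum is also taken to the left, where the graph is steeper. This suggests that the control cannot favour the right-hand part of the interval. We prove a precise version of this by comparing $\log\psi$ with an average that cancels the control term.

\begin{proposition}\label{p-fold}
Let $E$ be spanned by $\varphi_b$ with $b>\frac12$. Then the hypothesis of Lemma~\ref{l-half} holds for any $T>0$.
\end{proposition}

\begin{proof}
The positive constants~$C_i$ below depend only on~$b$.

\smallskip
{\sl Step 1: The averaged difference}. Set $\kappa=1/(2b)\in(0,1)$ and use the variable $s=-\kappa-\cos x\in[-1-\kappa,1-\kappa]$. Then $\Phi=-bs^2$ is a primitive of~$\varphi_b$. For a reference solution, $f=\log\psi$ is smooth in $(t,s)$ and satisfies
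\begin{equation}\label{fs}
f_t=A(s)(f_{ss}+f_s^2)+B(s)f_s-b\,a(t)s^2,
\end{equation}
where $A(s)=1-(\kappa+s)^2$ and $B(s)=-(\kappa+s)$.

On the interval $\Sigma=[-1-\kappa,1]$, fix a probability density of the form
$$
\omega(\sigma)=(1-\sigma)^{1/2}(\sigma+1+\kappa)^2\omega_0(\sigma),\qquad\omega_0\in C^\infty(\Sigma),\quad\omega_0>0,
$$
such that $\langle\sigma^2\rangle=1$, where $\langle\cdot\rangle$ denotes the mean value with respect to~$\omega$. To obtain it, take a convex combination of two densities of this form, concentrated near~$0$ and near $-1-\kappa$. For $0\le s\le1-\kappa$ and $\sigma\in\Sigma$, the point $\sigma s$ lies in the domain of~$f$, and we define
$$
D(t,s)=f(t,s)-\langle f(t,\sigma s)\rangle.
$$
This function vanishes for $t=0$ and for $s=0$. Since $\langle\sigma^2\rangle=1$, the last term of~\eqref{fs} does not contribute to~$D_t$.

\smallskip
{\sl Step 2: Computation at a maximum}. Suppose that $D(t,\cdot)$ attains its maximum at $s\in(0,1-\kappa]$. Introduce
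$$
g(\sigma)=f_s(t,\sigma s),\qquad p=\langle\sigma g\rangle,\qquad r(\sigma)=g(\sigma)-p\sigma,
$$
and the non-negative numbers $R$ and~$Q$ given by
$$
R^2=\langle r^2\rangle=\langle g^2\rangle-p^2,\qquad Q^2=\langle(1-\sigma)g^2\rangle.
$$
At the point $(t,s)$, we have $f_s=D_s+p$ and $f_{ss}=D_{ss}+s^{-1}\langle\sigma^2g'\rangle$. If $s<1-\kappa$, then $D_s=0$ and $D_{ss}\le0$. If $s=1-\kappa$, then $A(s)=0$, $B(s)=-1$, and $D_s\ge0$. In both cases,
\begin{multline*}
D_t\le A(s)\bigl(s^{-1}\langle\sigma^2g'\rangle+p^2\bigr)+B(s)p\\
-\bigl\langle A(\sigma s)(s^{-1}g'+g^2)+B(\sigma s)g\bigr\rangle.
\end{multline*}
Now observe that
$$
A(\sigma s)=A(s)+s(1-\sigma)c(\sigma),\qquad\sigma B(s)-B(\sigma s)=\kappa(1-\sigma),
$$
where $c(\sigma)=2\kappa+s(1+\sigma)$ satisfies $\kappa\le c\le2$ and $|c'|\le1$ on~$\Sigma$. Substitution gives
\begin{multline}\label{Dt}
D_t\le A(s)\bigl(s^{-1}\langle(\sigma^2-1)g'\rangle-R^2\bigr)\\
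-\langle(1-\sigma)cg'\rangle+\kappa\langle(1-\sigma)g\rangle-\kappa sQ^2.
\end{multline}

{\sl Step 3: Estimates of the linear terms}. Since $\langle\sigma^2-1\rangle=0$, we can replace~$g'$ by~$r'$ in the first term of~\eqref{Dt}. We integrate by parts, with no boundary terms, and use the Cauchy--Schwarz inequality:
\begin{align*}
|\langle(\sigma^2-1)r'\rangle|&\le R\,\Bigl(\int_\Sigma\frac{|((\sigma^2-1)\omega)'|^2}{\omega}\,d\sigma\Bigr)^{1/2},\\
|\langle(1-\sigma)cg'\rangle|&\le Q\,\Bigl(\int_\Sigma\frac{|((1-\sigma)c\,\omega)'|^2}{(1-\sigma)\omega}\,d\sigma\Bigr)^{1/2}.
\end{align*}
Both integrands are bounded near $\sigma=-1-\kappa$ and are $O((1-\sigma)^{-1/2})$ near $\sigma=1$, uniformly in~$s$. Moreover, $|\langle(1-\sigma)g\rangle|\le\sqrt3\,Q$. Maximising over~$Q$ in~\eqref{Dt}, we obtain
\begin{equation}\label{Dt2}
D_t\le A(s)R\Bigl(\frac{C_1}{s}-R\Bigr)+\frac{C_2}{s}.
\end{equation}

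We next bound~$D$ in terms of~$R$. Let $N(\sigma)=\int_{-1-\kappa}^\sigma\omega$. Then $\int_\Sigma\sigma N\,d\sigma=\frac12(1-\langle\sigma^2\rangle)=0$, and $N^2/\omega$ is integrable. Therefore,
\begin{equation}\label{poincare}
D=s\int_\Sigma Ng\,d\sigma=s\int_\Sigma Nr\,d\sigma\le C_3sR.
\end{equation}

{\sl Step 4: Conclusion}. If $D\ge2C_1C_3$ at the point under consideration, then $R\ge2C_1/s$ by~\eqref{poincare}, and~\eqref{Dt2} yields
$$
D_t\le-\frac{2C_1^2A(s)}{s^2}+\frac{C_2}{s}\le C_4.
$$
The last bound is uniform in~$s$ because $A\ge0$ and $A(0)=1-\kappa^2>0$. Suppose that the maximum of $D-(C_4+1)t$ over $J_T\times[0,1-\kappa]$ exceeds $2C_1C_3$. It is then attained at a point with $t>0$ and $s>0$, at which $D_t\ge C_4+1$. This is a contradiction. Hence,
$$
D(T,1-\kappa)\le2C_1C_3+(C_4+1)T.
$$
As $s=1-\kappa$ corresponds to $x=\pi$, this is inequality~\eqref{ineq}, with $m$ equal to~$\delta_\pi$ minus a probability measure without atoms.
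\end{proof}

\subsection{Proofs of Theorems~\ref{tA} and~\ref{tB}}
\begin{proof}[Proof of Theorem~\ref{tA}]
The symmetry $u(x)\mapsto-u(\pi-x)$ of the equation takes~$\varphi_b$ to $-\varphi_{-b}$, so we may assume that $b\ge0$. We have
\begin{gather*}
\varphi_b=\sin x\,(1+2b\cos x),\qquad\varphi_b'=4b\cos^2x+\cos x-2b,\\
\varphi_b''=-\sin x\,(1+8b\cos x).
\end{gather*}
If $\frac18<b\le\frac12$, then $\varphi_b>0$ on $(0,\pi)$, and $\varphi_b'$ attains its minimum only at the interior point where $\cos x=-1/(8b)$. Thus, (H1) holds, and Theorem~\ref{t-exact} applies. If $b\le\frac18$, then~$\varphi_b$ is concave, and we use Proposition~\ref{p-concave} and Lemma~\ref{l-half}. If $b>\frac12$, we use Proposition~\ref{p-fold} and the same lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tB}]
Assertion~(i) is Theorem~\ref{t-exact} under~(H2). If $\gcd K=1$, then the common zeros of the functions $\sin kx$, $k\in K$, are the multiples of~$\pi$, so~(i) gives the positive part of~(ii). If $n=\gcd K\ge2$, then all reference solutions are $2\pi/n$-periodic, and Lemma~\ref{l-half} applies with $m=\delta_0-\delta_{2\pi/n}$. The only remaining case is $K=\{1\}$, which is Theorem~\ref{tA} with $b=0$.
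\end{proof}

\section{Appendix}
\subsection{Laplace asymptotics}
\begin{lemma}\label{l-laplace}
Let $F\in\FF$ and $L_\lambda=e^{-\lambda F}P_{1/(2\lambda)}$.
\begin{itemize}
\item[\rm(a)] If $Z\subset I$ is non-empty and closed, then $M_F(Z)$ is closed, and
$$
\sup_{\mu\in\PP(Z)}d\bigl([L_\lambda\mu],\PP(M_F(Z))\bigr)\to0\quad\text{as }\lambda\to\infty.
$$
\item[\rm(b)] If $y_*$ is a splitting point, then $[L_\lambda\delta_{y_*}]\to[c_-\delta_{x_-}+c_+\delta_{x_+}]$, where $c_\pm=(1+F''(x_\pm))^{-1/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
By the method of images, the density of $L_\lambda\delta_y$ is
$$
(\lambda/2\pi)^{1/2}\,n_\lambda(x,y)\,e^{-\lambda S_F(x,y)},
$$
where $1\le n_\lambda\le C$ on $I\times I$ for $\lambda\ge1$, and $n_\lambda\to1$ locally uniformly on $(0,\pi)^2$. Assertion~(b) is thus Laplace's formula for two non-degenerate interior minima.

The set $\{(x,y):x\in M_F(y)\}$ is compact, so $M_F(Z)$ is closed. Let~$O$ be an open neighbourhood of $M_F(Z)$, and let $S_*(y)=\min_xS_F(x,y)$. By compactness, there is $c>0$ such that $S_F(x,y)\ge S_*(y)+c$ for $x\in I\setminus O$ and $y\in Z$. Since~$S_F$ is Lipschitz, $\int_Ie^{-\lambda S_F(x,y)}dx\ge c'\lambda^{-1}e^{-\lambda S_*(y)}$ with $c'>0$ independent of~$y$. It follows that
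$$
(L_\lambda\delta_y)(I\setminus O)\le C'\lambda e^{-c\lambda}(L_\lambda\delta_y)(I)\quad\text{for }y\in Z.
$$
Integration with respect to $\mu(dy)$ gives~(a).
\end{proof}

\subsection{Transitivity on finite sets}
\begin{lemma}\label{l-transitive}
Under {\rm(H2)}, the group generated by the maps $\exp(t\varphi)$, $\varphi\in E$, $t\in\R$, acts transitively on the $n$-point subsets of $(0,\pi)$ for every $n\ge1$.
\end{lemma}

\begin{proof}
Let~$\mathfrak g$ be the Lie algebra of vector fields generated by~$E$. The identity
$$
[\sin jx,\sin kx]=\tfrac{k-j}2\sin(k+j)x-\tfrac{k+j}2\sin(k-j)x
$$
shows that~$\mathfrak g$ consists of sine polynomials, and that the bracket of two elements of degrees $j\ne k$ has degree $j+k$. Since $\dim E\ge2$, the space~$E$ contains elements of two different degrees. Hence, $\mathfrak g$ is infinite-dimensional. By analyticity, it contains elements $v_1,\dots,v_n$ that vanish at $x=0$ to distinct finite orders $d_1<\dots<d_n$.

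For $j\le n$, the Wronskian of $v_1,\dots,v_j$ is asymptotic, as $x\to0$, to a non-zero multiple of
$$
\prod_{i<l\le j}(d_l-d_i)\;x^{d_1+\dots+d_j-j(j-1)/2}.
$$
Thus, none of these Wronskians vanishes on some interval $(0,\delta)$. By the classical criterion for Chebyshev systems~\cite[Chapter~XI]{KS}, a non-trivial linear combination of $v_1,\dots,v_n$ then has at most $n-1$ zeros in $(0,\delta)$. Equivalently, $\det(v_i(x_l))\ne0$ on the connected manifold
$$
\{0<x_1<\dots<x_n<\delta\}.
$$
The fields $(\varphi(x_1),\dots,\varphi(x_n))$, $\varphi\in E$, and their iterated brackets therefore span its tangent space at every point. By the Rashevskii--Chow theorem~\cite[Chapter~5]{ASa}, any two points of this manifold are joined by a composition of their flows.

Finally, the group is transitive on $(0,\pi)$, since~$E$ has no common zero there, and it preserves the order. Moving the largest point of a given $n$-point set into $(0,\delta)$, we bring the whole set into this interval.
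\end{proof}

\end{document}
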